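# Fitting Convex Pareto Fronts and Bézier Simplices under Unknown Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) with the Wasserstein distance has been proposed for fitting a Bézier simplex to noisy samples of a Pareto front. It is stable in experiments, but it does not remove the noise. We show that the noise can be removed if it is additive, independent of the signal and centrally symmetric. It may be large, correlated across objectives and without moments. First, the support of every compactly supported square-integrable density on a smooth convex cap is identifiable among such densities. This covers the Pareto front of every smooth, unconstrained, strongly convex problem satisfying the usual rank condition. Second, for Bézier simplices of bounded degree with a uniform latent parameter, we recover the simplex from a compact candidate set at the optimal Hausdorff rate $n^{-1/2}$. This holds for every convex simplex when the candidates are convex. With three or more objectives, it also holds for almost every simplex with no shape constraint on the candidates. In both cases, a change of discrepancy gives an ABC posterior that concentrates at rate $\sqrt{\log n/n}$ with an acceptance rate polynomial in $1/n$, under a standard prior mass condition.

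## 1 Introduction

A multi-objective optimization problem has the form
$$
\text{minimize } f(x)=(f_1(x),\dots,f_M(x))\quad\text{subject to } x\in X\subseteq\mathbb R^N,
$$
where $M\ge2$. Its *Pareto set* consists of the points at which no objective can be improved without worsening another. The image of this set under $f$ is the *Pareto front*.

Both sets are often curved $(M-1)$-simplices. Hamada et al. (2020) proved this for strongly convex problems under a rank condition, and Kobayashi et al. (2019) proposed describing such sets by Bézier simplices. Least-squares fitting is fragile when the sample is noisy. Tanaka et al. (2021) therefore turned the Bézier simplex into a generative model and fitted it by Wasserstein ABC. Their theorems compare the ABC posterior with the exact posterior at a fixed sample size. They leave open whether the true front can be recovered when the noise is unknown.

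Existing deconvolution results need other information. For known Gaussian noise, Genovese et al. (2012) estimate manifolds at logarithmic rates. Vashistha et al. (2026) obtain root-$n$ inference for simulators when the noise law is known, and Farahi and Vashistha (2026) replace that knowledge by an audit sample. Gassiat et al. (2022) and Capitao-Miniconi et al. (2023) allow unknown noise that splits into two independent blocks. They recover the signal up to translation, at logarithmic rates. Capitao-Miniconi and Gassiat (2022) study spheres in that setting.

We assume instead that the noise is symmetric, a condition that neither implies nor follows from block independence. Symmetric noise preserves the phase of the characteristic function near the origin. Delaigle and Hall (2016) built a univariate method on this fact, and Florens et al. (2020) used odd cumulants to estimate the boundary of a scalar variable. These are the closest earlier works.

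The difficulty is that the phase does not determine a distribution in general. Delaigle and Hall *assume* that the signal is minimal among the distributions with its phase. We *prove* a minimality property of this kind from the geometry of the front. Our contributions are the following.

- In Section 2, we show that the Wasserstein fit misses the true law of a convex front under every nonzero symmetric noise of finite variance (Proposition 1). We then introduce a reflected discrepancy (Algorithm 1).
- In Section 3, we prove identifiability for convex fronts with no genericity assumption (Theorems 1 and 2).
- In the same section, we prove Lipschitz stability for every convex Bézier simplex among convex candidates, and for almost every Bézier simplex when $M\ge3$ (Theorem 3). This gives the root-$n$ rate and the guarantee for ABC (Theorem 4).

## 2 Bézier Simplex Fitting

### 2.1 Bézier simplex

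Put $k=M-1$ and $\Delta=\{t\in\mathbb R^M: t_m\ge0,\ \sum_m t_m=1\}$. Let $dt$ be the uniform probability measure on $\Delta$. A Bézier simplex of degree $D\ge1$ in $\mathbb R^L$ is a map
$$
b(t)=\sum_{d_1+\dots+d_M=D}\binom{D}{d}\,t_1^{d_1}\cdots t_M^{d_M}\,\mathbf p_d,\qquad \mathbf p_d\in\mathbb R^L .
$$
These maps form a vector space $\mathcal B_D$ of dimension $q=L\binom{M+D-1}{D}$. It consists of all polynomial maps on $\Delta$ of degree at most $D$. One takes $L=M$ for fronts, $L=N$ for Pareto sets, and $L=M+N$ for both together.

For continuous $b:\Delta\to\mathbb R^L$, let $\mu_b$ be the law of $b(T)$ with $T$ uniform. Let $\varphi_b$ be its characteristic function.

### 2.2 Convex fronts

Throughout, smooth means $C^\infty$, up to the boundary where there is one.

**Definition 1.** A *convex cap* is a smooth embedded hypersurface $\mathcal C\subset\mathbb R^M$, without boundary and with nowhere zero Gaussian curvature, that has a smooth unit normal field $\mathbf n$ satisfying
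$$
\mathbf n(x)\cdot y<\mathbf n(x)\cdot x\quad\text{and}\quad \mathbf n(x)\ne-\mathbf n(y)\qquad\text{for all distinct }x,y\in\mathcal C. \tag{1}
$$
A *cap measure* is a probability measure $\rho\sigma$, where $\sigma$ is the surface measure of a convex cap and $\rho\in L^2(\sigma)$ has compact support. A smooth map $b:\Delta\to\mathbb R^L$ with $L\ge M$ is a *convex simplex* if its first $M$ coordinates embed $\Delta$ in a convex cap.

The other coordinates of a convex simplex are unrestricted. Concave fronts with nonzero curvature also qualify. Being a convex simplex is an open condition in $C^2$: condition (1) persists near the diagonal by Taylor's formula, and elsewhere by compactness.

**Strongly convex problems.** Let $X=\mathbb R^N$, and let each $f_m$ be smooth and strongly convex. Assume that the Jacobian $J$ of $f$ has rank $M-1$ on the Pareto set. That set is parametrized by $x^*(w)=\arg\min_x w\cdot f(x)$ for $w\in\Delta$ (Hamada et al., 2020).

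By the implicit function theorem, $x^*$ extends to a small convex neighborhood of $\Delta$ in its affine hull. The map $y=f\circ x^*$ satisfies
$$
dy=-JA^{-1}J^\top,\qquad A=\sum_m w_m\nabla^2f_m\succ0,\qquad \ker J^\top=\mathbb Rw .
$$
Hence $y$ is an immersion with normal $\mathbf n=-w/|w|$ and nonzero curvature. For $w'\ne w$, $0<s\le1$ and $w_s=w+s(w'-w)$,
$$
\tfrac{d}{ds}\,w\cdot y(w_s)=s\,(w'-w)^\top JA^{-1}J^\top(w'-w)>0 .
$$
This gives (1), so $(f\circ x^*,x^*)$ is a convex simplex. For $f_m(x)=|x-a_m|^2$ with affinely independent $a_m$, it is a Bézier simplex of degree two.

### 2.3 Noise model

We observe independent copies $x_1,\dots,x_n$ of
$$
b_0(T)+\varepsilon,\qquad \varepsilon\text{ independent of }T,\qquad \varepsilon\overset{d}{=}-\varepsilon. \tag{2}
$$
The latent parameters are not observed, and the law of $\varepsilon$ is unknown. With $\varepsilon=0$, this is the model of Tanaka et al. (2021).

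**Drawback of Wasserstein fitting.** Under the conditions of Bernton et al. (2019), Wasserstein ABC concentrates near the model laws closest to the data law. The true law is not among them.

**Proposition 1.** *Let $b_0$ be a convex simplex with $L=M$, and let $0<\mathbb E|\varepsilon|^2<\infty$. For all $s>1$ close enough to $1$, the law $\mu_{sb_0}$ is strictly closer to the law (2) in the 2-Wasserstein distance than $\mu_{b_0}$ is.*

### 2.4 Reflected discrepancy

**Definition 2.** Compactly supported probability measures $\mu,\nu$ have the *same phase* if $Y-Y'$ is symmetric for independent $Y\sim\mu$ and $Y'\sim\nu$.

This relation describes exactly what symmetric noise can hide.

**Proposition 2.** *Two such measures have the same phase if and only if $\mu*\alpha=\nu*\beta$ for some symmetric probability measures $\alpha,\beta$.*

We therefore subtract a noise-free synthetic sample from the data and test the differences for symmetry. Let $\|\cdot\|_\gamma$ be the $L^2$ norm in $\xi$ under the standard Gaussian measure on $\mathbb R^L$. With $w_i=x_i-y_i$, define
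$$
d_{\mathrm R}(x_{1:n},y_{1:n})^2=\Big\|\frac1n\sum_i\sin(\xi\cdot w_i)\Big\|_\gamma^2
=\frac1{2n^2}\sum_{i,j}\Big(e^{-|w_i-w_j|^2/2}-e^{-|w_i+w_j|^2/2}\Big).
$$
This is a symmetry statistic of the type introduced by Feuerverger and Mureika (1977). Kernel discrepancies were used in ABC by Park et al. (2016).

> **Algorithm 1 (reflected ABC).** Given the data, a prior $\Pi$ and a threshold $\delta$, repeat:
> 1. Draw $b\sim\Pi$.
> 2. Draw independent uniform $t_1,\dots,t_n\in\Delta$ and set $y_i=b(t_i)$.
> 3. Accept $b$ if $d_{\mathrm R}(x_{1:n},y_{1:n})\le\delta$.

Write $\Pi_\delta$ for the law of an accepted draw and $p_{\rm accept}$ for the acceptance probability, both given the data. The corresponding point estimator over a compact set $\Theta$ is
$$
\hat b\in\arg\min_{b\in\Theta}\big\|\operatorname{Im}(\hat\varphi_n\overline{\varphi_b})\big\|_\gamma,\qquad \hat\varphi_n(\xi)=\frac1n\sum_j e^{i\xi\cdot x_j}. \tag{3}
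$$
Neither procedure simulates or estimates the noise.

## 3 Reflected ABC and its Convergence Properties

The first theorem requires neither a polynomial front nor a uniform latent parameter. The density may be discontinuous, and its support may have holes or several components.

**Theorem 1.** *Let $\mu$ be a cap measure, and let $\nu$ be any compactly supported probability measure with the same phase. Then*
$$
\operatorname{supp}\mu\subset\operatorname{conv}(\operatorname{supp}\nu).
$$
*If $\nu$ is also a cap measure, possibly on another cap, then $\operatorname{supp}\mu=\operatorname{supp}\nu$.*

Thus, among all ways of writing the data as a bounded signal plus independent symmetric noise, the true signal has the smallest convex hull. The sampled part of the front is the set of extreme points of that hull.

For convex simplices, the whole law is determined. This includes the decision variables when they are observed with the objectives.

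**Theorem 2.** *If $b,c$ are convex simplices in $\mathbb R^L$ and $\mu_b,\mu_c$ have the same phase, then $\mu_b=\mu_c$.*

To obtain a rate we need a quantitative version. Define
$$
\ell(b)=d_{\mathrm H}\big(b(\Delta),b_0(\Delta)\big),\qquad
\Gamma_r(b)^2=\int_{|\xi|\le r}\big(\operatorname{Im}(\varphi_{b_0}\overline{\varphi_b})\big)^2\,d\xi ,
$$
where $d_{\mathrm H}$ is the Hausdorff distance. The loss $\ell$ bounds both the generational distance and the inverted generational distance between the two sets.

**Theorem 3.** *Let $\Theta\subset\mathcal B_D$ be compact and $b_0\in\Theta$. Assume one of the following.*

- **(C)** *Every element of $\Theta$ is a convex simplex.*
- **(G)** *$M\ge3$, and $b_0$ lies outside a Lebesgue-null subset of $\mathcal B_D$ that depends only on $M,D,L$.*

*Then for every $r>0$ there is $C<\infty$ such that $\ell(b)\le C\,\Gamma_r(b)$ for all $b\in\Theta$.*

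Case (C) has no exceptional simplices. The degree may be over-specified, and the control points need not be identifiable. In case (G), $L$ is arbitrary and the candidates may be degenerate or self-intersecting.

**Theorem 4.** *Assume model (2) and the hypotheses of Theorem 3. Choose $r>0$ such that the characteristic function $\varphi_\varepsilon$ of the noise is at least $1/2$ on $|\xi|\le r$. There is a constant $C$, depending only on $b_0,\Theta,r$, with the following properties.*

*(a) For all $n\ge1$ and $s>0$,*
$$
\mathbb P\big(\ell(\hat b)>C(1+s)/\sqrt n\big)\le e^{-s^2/2}.
$$

*(b) Suppose that $\Pi(\Theta)=1$ and that, for some $c_0>0$, $\Pi(\|b-b_0\|_\infty\le s)\ge c_0s^q$ for $0<s\le1$. Put $c=\tfrac34\,4^{-q}c_0$. If $8/\sqrt n\le\delta\le1$, then with probability at least $1-e^{-n\delta^2/128}$ over the data,*
$$
p_{\rm accept}\ge c\,\delta^q,\qquad \Pi_\delta\big(\ell(b)>C\delta\big)\le c^{-1}\delta^{-q}e^{-n\delta^2}.
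$$

A suitable $r$ exists for every symmetric noise, and the procedures do not use it. With $\delta=\sqrt{q\log n/n}$, the posterior concentrates at rate $\sqrt{\log n/n}$, and an acceptance takes $O(n^{q/2})$ simulations on average. The prior condition holds for a nondegenerate Gaussian prior restricted to $\Theta$ when $b_0$ is an interior point.

**Remark.** The proofs are in the Appendix. The obstruction to identifiability is an even factor of the Laplace transform, as in phase-only reconstruction of discrete signals (Hayes, 1982). Along a normal direction, the projected law of a convex front has its strongest singularity at one endpoint. Almost all zeros of its transform therefore lie in one half-plane, a mechanism familiar from phase retrieval (Klibanov et al., 1995). An even factor has its zeros in opposite pairs, so it can have very few. The vertices of the simplex remove the remaining ambiguity.

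## 4 Discussion

**Role of the assumptions.** Curvature cannot simply be dropped from Theorem 1, since uniform laws on concentric segments have the same phase. The second condition in (1) cannot be dropped either, as concentric spheres show. For a convex Pareto front that condition is automatic, because all normals lie in one orthant. Some restriction on the noise is necessary, since $\mu*\nu=\nu*\mu$.

**Optimality.** Let $b_0$ be interior to $\Theta$ and let the noise be standard Gaussian. Translating $b_0$ by a vector of length $n^{-1/2}$ moves its image by $n^{-1/2}$ in Hausdorff distance. The Kullback–Leibler divergence between the two laws of the sample is at most $1/2$. By Le Cam's two-point bound, the rate in Theorem 4(a) cannot be improved, even when the noise is known.

**Limitations.** The rate uses the uniform latent parameter of model (2). For general densities, Theorem 1 gives identifiability only. The constant in Theorem 3 is not explicit, and the simulation bound is polynomial only for fixed $M,D,L$. One-sided errors caused by an unconverged optimizer are outside the model.

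## 5 Conclusion

Unknown symmetric additive noise does not hide the support of a cap measure. It also costs nothing in the rate of estimating a convex Bézier simplex, or almost any Bézier simplex with at least three vertices. It remains open whether the exceptional set in case (G) must contain an embedded simplex, and what the optimal rate is when the sampling density is unknown.

## A Proof

### A.1 Definitions

For a compactly supported probability measure $\mu$, put $F_\mu(z)=\int e^{z\cdot x}\,d\mu(x)$ for complex $z$. Write $F_b=F_{\mu_b}$ and $\check F(z)=F(-z)$. Then $\mu$ and $\nu$ have the same phase exactly when
$$
F_\mu\check F_\nu=\check F_\mu F_\nu. \tag{4}
$$
By the identity theorem, it suffices to check (4) at $z=i\xi$ for real $\xi$ near $0$. Equivalently, all cumulants of odd order agree. Zeros are counted with multiplicity.

Besides stationary phase and basic semialgebraic geometry, we use the following classical results.

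- **(T1)** An effective divisor in $\mathbb C^m$ that is dominated by the divisor of a nonzero entire function of order at most one is itself the divisor of an entire function of order at most one (Lelong and Gruman, 1986, Chapter 3).
- **(T2)** If the support of a probability measure on $\mathbb R$ has convex hull of finite length $w$, its Laplace transform has $wR/\pi+o(R)$ zeros in $|\lambda|\le R$ (Titchmarsh and Cartwright; see Levin, 1996, Lecture 17).
- **(T3)** If $\rho\in L^2(\sigma)$ is supported in a fixed compact part of a smooth hypersurface, then $\int_{|\xi|\le R}|\widehat{\rho\sigma}|^2d\xi\le CR\|\rho\|_2^2$ (Hörmander, 1990, Theorem 7.1.26).
- **(T4)** A real polynomial $P$ of degree $m$ satisfies $\sup_B|P|\le(4M|B|/|E|)^m\sup_E|P|$ for a ball $B\subset\mathbb R^M$ and any $E\subset B$ of positive measure (Brudnyi and Ganzburg, 1973).
- **(T5)** Every point in the closure of a semianalytic set is the value at $0$ of a real-analytic arc that lies in the set for small positive times (Łojasiewicz, 1965).

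### A.2 Lemmas

**Lemma 1 (even factor).** *Let $F$ be entire of exponential type on $\mathbb C^m$, with $F(0)=1$. There is a factorization $F=SG$ into entire functions, with $S$ even and $S(0)=1$, such that:*

1. *The common zeros of $G$ and $\check G$ have codimension at least two.*
2. *For each $z$, $S(\lambda z)=\prod_j(1-\lambda^2/\lambda_j^2)$, where $\pm\lambda_j$ are its zeros in $\lambda$.*
3. *If $H$ is entire and $H\check F=\pm\check HF$, then $H=S'G$ with $S'$ entire and $\check S'=\pm S'$.*

*Proof.* The minimum of the divisors of $F$ and $\check F$ is symmetric and misses $0$. By (T1) it is the divisor of some $S$ of order at most one with $S(0)=1$. The quotient $S/\check S$ is zero-free and of order at most one, so it equals $e^{a\cdot z}$. Multiplying $S$ by $e^{-a\cdot z/2}$ makes it even.

Property 1 holds by construction. Property 2 is Hadamard's factorization in the variable $\lambda^2$. For property 3, we have $H\check G=\pm\check HG$, so $G$ divides $H$ by property 1. The same identity gives the parity of the quotient. ∎

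We also use an elementary fact about an entire function $S$.

**(P)** If $\lambda\mapsto S(\lambda u)$ is a polynomial for a positive-measure set of real unit vectors $u$, or for an open set of complex $u$, then $S$ is a polynomial.

Indeed, the degree is bounded on a subset of positive measure. All higher homogeneous parts of $S$ vanish on that subset, and hence identically.

**Lemma 2.** *Let $\mu$ be a cap measure. For a real unit vector $u$, let $Z_u(R)$ count the zeros of $F_\mu(\lambda u)$ with $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le R$. Then $Z_u(R)\le CR$ for all $u$ and $R>0$. Moreover, $\int_EZ_u(R)\,du=o(R)$ as $R\to\infty$ for some set $E$ of positive measure.*

*Proof.* The first bound is Jensen's formula, since $F_\mu(0)=1$ and $|F_\mu(z)|\le e^{C|z|}$.

Write $\mu=\rho\sigma$ and $U=\mathbf n(\operatorname{supp}\mu)$. The Gauss map is a diffeomorphism onto its image. For $u\in U$, put $x(u)=\mathbf n^{-1}(u)$ and $\psi_u(x)=u\cdot(x(u)-x)$. By (1), $\psi_u\ge0$ on the cap, and its only critical point is the nondegenerate minimum $x(u)$. With $K$ the Gaussian curvature, define
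$$
g_u(\lambda)=(\lambda+2)^{k/2}\int e^{-\lambda\psi_u}\rho\,d\sigma\quad(\operatorname{Re}\lambda\ge-1),\qquad
a(u)=\frac{(2\pi)^{k/2}\rho(x(u))}{|K(x(u))|^{1/2}},
$$
$$
\eta_R(u)^2=\int_{\mathbb R}|g_u(-1+i\tau)-a(u)|^2P_R(\tau)\,d\tau,\qquad P_R(\tau)=\frac{R}{\pi(R^2+\tau^2)} .
$$

*Step 1: $\eta_R\to0$ in $L^2(U)$.* This is a mean-square asymptotic of the kind studied by Agmon and Hörmander (1976). Keep $U$ fixed and regard $g_u$ and $a(u)$ as linear in $\rho$.

For smooth compactly supported $\rho$, stationary phase gives $g_u(-1+i\tau)\to a(u)$ as $|\tau|\to\infty$, uniformly on $U$. The claim follows for such $\rho$.

For general $\rho$ supported in a fixed compact set, (T3) in polar coordinates and the bound $|\widehat{\rho\sigma}|\le C\|\rho\|_2$ give
$$
\int_U\int_{|\tau|\le R}(1+|\tau|)^k|\widehat{\rho\sigma}(\tau u)|^2\,d\tau\,du\le CR\|\rho\|_2^2\qquad(R\ge1).
$$
Expand $e^{-u\cdot x}=\sum_\alpha(-u)^\alpha x^\alpha/\alpha!$, apply this bound to each $x^\alpha\rho$, and use Minkowski's inequality. This yields
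$$
\int_U\int_{|\tau|\le R}|g_u(-1+i\tau)|^2\,d\tau\,du\le CR\|\rho\|_2^2 .
$$
Summing over dyadic ranges of $|\tau|/R$ gives $\int_U\int|g_u(-1+i\tau)|^2P_R\,d\tau\,du\le C\|\rho\|_2^2$. Also $\|a\|_{L^2(U)}\le C\|\rho\|_2$. Hence $\|\eta_R\|_{L^2(U)}\le C\|\rho\|_2$ uniformly in $R\ge1$, and the claim follows by density.

*Step 2: counting zeros.* Map the half-plane $\operatorname{Re}\lambda>-1$ to the unit disc by $\omega=(\lambda+1-R)/(\lambda+1+R)$. The measure $P_R\,d\tau$ becomes the uniform measure on the circle.

The function $g_u$ is a bounded holomorphic function divided by the bounded outer function $(\lambda+2)^{-k/2}$. By Smirnov's theorem (Duren, 1970, Theorem 2.11), it lies in $H^2$ of the disc whenever $\eta=\eta_R(u)$ is finite. Suppose that $\eta<a=a(u)$. Its modulus at the center is then at least $a-\eta$, and its norm is at most $a+\eta$. Jensen's inequality gives
$$
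\sum_{\text{zeros}}\log\frac1{|\omega_j|}\le\log\frac{a+\eta}{a-\eta}.
$$
For $R\ge1$, a zero with $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le R$ satisfies
$$
2\log\frac1{|\omega|}\ge1-|\omega|^2=\frac{4R\operatorname{Re}(\lambda+1)}{|\lambda+1+R|^2}\ge\frac4{9R}.
$$
So $Z_u(R)/R\to0$ in measure on $E=\{u\in U:a(u)>0\}$, which has positive measure. Bounded convergence completes the proof. ∎

**Lemma 3.** *Let $b:\Delta\to\mathbb R^M$ be a convex simplex, and put $h(u)=\max_\Delta u\cdot b$. For almost every $u\in\mathbf n(b(\operatorname{int}\Delta))$ there is $a>0$ such that*
$$
e^{-\lambda h(u)}F_b(\lambda u)=\lambda^{-k/2}(a+o(1))\qquad\text{as }|\lambda|\to\infty\text{ in }\operatorname{Re}\lambda\ge0 .
$$

*Proof.* Let $\Delta'$ be a face of dimension $d\ge1$. The pairs $(t,u)\in\Delta'\times\mathbb R^M$ with $u\perp db_t(T\Delta')$ form an $M$-dimensional manifold with corners. The part over $\partial\Delta'$ has dimension $M-1$. Apply Sard's theorem to the projection onto $u$. For almost every $u$, the function $\psi=h(u)-u\cdot b$ has only nondegenerate critical points on each such face, and none on its relative boundary. Fix such a $u$.

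We claim that, for some $m$, all faces and all smooth $\chi$,
$$
\Big|\int_{\Delta'}e^{-i\tau\psi}\chi\Big|\le C\|\chi\|_{C^m}(1+|\tau|)^{-d/2}. \tag{5}
$$
We also claim that, for $d\ge1$, the exponent improves to $-(d+1)/2$ if $\chi$ vanishes on a fixed neighborhood of the critical points of $\psi|_{\Delta'}$.

Use induction on $d$, the case $d=0$ being trivial. Near the critical points, (5) is stationary phase. If $\chi$ vanishes near them, put $V=\nabla\psi/|\nabla\psi|^2$ on $\Delta'$. The divergence theorem gives
$$
i\tau\int_{\Delta'}e^{-i\tau\psi}\chi=\int_{\Delta'}e^{-i\tau\psi}\operatorname{div}(\chi V)-\int_{\partial\Delta'}e^{-i\tau\psi}\chi\,V\cdot\mathbf n_{\rm out}.
$$
The last term is $O(|\tau|^{-(d-1)/2})$ by induction. Iterating on the first term proves the improved bound. A partition of unity gives (5).

On $\Delta$, the function $\psi$ is nonnegative and has one critical point, an interior minimum of value zero. Let $\chi_0$ be a cutoff equal to one near that point and supported in a Morse chart. Then $\psi\ge c>0$ on the support of $1-\chi_0$.

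For $\lambda=s+i\tau$ with $s\ge0$, the amplitude $(1-\chi_0)e^{-s\psi}$ has $C^m$ norm $O(e^{-cs/2})$. By the improved bound, it contributes $O(|\lambda|^{-(k+1)/2})$. The remaining part has the form
$$
\int_{\mathbb R^k}e^{-\lambda|y|^2}\chi(y)\,dy=\frac{(\pi/\lambda)^{k/2}}{(2\pi)^k}\int e^{-|\zeta|^2/(4\lambda)}\hat\chi(\zeta)\,d\zeta=(\pi/\lambda)^{k/2}\big(\chi(0)+O(1/|\lambda|)\big),
$$
with $\chi\in C_c^\infty$ and $\chi(0)>0$. The error is uniform because $\operatorname{Re}(1/\lambda)\ge0$. ∎

**Lemma 4 (rigidity).** *Let $b:\Delta\to\mathbb R^M$ be a convex simplex. Let $g:\Delta\to\mathbb R$ be continuous and $v:\Delta\to\mathbb R^M$ smooth. Put*
$$
H(z)=\int_\Delta\big(g(t)+z\cdot v(t)\big)e^{z\cdot b(t)}\,dt,\qquad Q=H/F_b .
$$
*(a) If $Q$ is even, then $v=db(w)$ for a smooth vector field $w$ tangent to all faces, and $g-\operatorname{div}w$ is constant.*

*(b) If $v=0$ and $Q$ is odd, then $g=0$.*

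*Proof. Step 1: $Q$ is rational.* By Lemma 1, $Q=S'/S$, where $S$ is the even factor of $F_b$. For $u$ as in Lemma 3, $F_b(\lambda u)$ has finitely many zeros in $\operatorname{Re}\lambda\ge0$. So $S(\lambda u)$ is a polynomial.

Lemma 3 also gives $|Q(\lambda u)|\le C|\lambda|^{k/2+1}$ for large $\lambda$ in that half-plane. By parity, this holds for all large $\lambda$. By Liouville's theorem, $S'(\lambda u)$ is a polynomial. By (P), both $S$ and $S'$ are polynomials.

Put $e=\deg S'-\deg S$, with $e=-\infty$ if $S'=0$. When finite, $e$ has the parity of $Q$. In that case there is a rational function $Q_\infty$ such that, outside a proper algebraic set,
$$
s^{-e}Q(sz)\to Q_\infty(z)\ne0\qquad(s\to+\infty). \tag{6}
$$

*Step 2: maximizers.* Let $z$ be real and close to $\mathbf n(b(t_0))$ for some $t_0\in\Delta$. By (1), every maximizer of $z\cdot b$ lies near $t_0$. There $z\cdot b$ is strictly concave, by the curvature assumption. So the maximizer $t_z$ is unique, depends continuously on $z$, and is characterized near $t_0$ by the first-order conditions.

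This defines $t_z$ on an open neighborhood $\Omega$ of $\mathbf n(b(\Delta))$ in $\mathbb R^M$. The map $z\mapsto t_z$ is onto $\Delta$. As $s\to+\infty$, the probability measures $e^{sz\cdot b}dt/F_b(sz)$ converge weakly to the point mass at $t_z$. Hence
$$
Q(sz)/s\to z\cdot v(t_z),\qquad\text{and if }v=0,\quad Q(sz)\to g(t_z). \tag{7}
$$

In case (b), (6) and (7) give $e\le0$. Parity gives $e\le-1$. Thus $g(t_z)=0$ on a dense subset of $\Omega$, so $g=0$.

*Step 3: tangency in case (a).* Now (6) and (7) give $e\le1$, and parity gives $e\le0$. Thus $z\cdot v(t_z)=0$ on a dense subset of $\Omega$, and hence on all of $\Omega$. Taking $z=\mathbf n(b(t))$ shows that $v=db(w)$ for a smooth field $w$.

Let $t$ lie on the facet $\{t_m=0\}$. Choose $\zeta$ such that $\zeta\cdot db_t=-dt_m$ as linear forms on the tangent space of $\Delta$. For small $\epsilon>0$, the vector $z=\mathbf n(b(t))+\epsilon\zeta$ has $t_z=t$. So $0=z\cdot v(t)=-\epsilon w_m(t)$. Therefore $w$ is tangent to all facets, and hence to all faces.

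*Step 4: a vertex.* Integration by parts gives $H=\int\tilde g\,e^{z\cdot b}dt$, where $\tilde g=g-\operatorname{div}w$. By (6) and (7), $\tilde g(t_z)$ agrees on $\Omega$, outside a proper algebraic set, with a rational function of $z$.

Fix a vertex $t_*$. Consider the $z$ near $\mathbf n(b(t_*))$ for which $z\cdot b$ has negative derivative along every edge leaving $t_*$. They form a nonempty open set because $db$ is injective, and $t_z=t_*$ on this set. The rational function is therefore constant. By continuity, so is $\tilde g$. ∎

For case (G), let $\mathcal P$ be the space of real polynomials of degree at most $D$ on $\Delta$. Put $\Phi(p)=\int_\Delta e^{p(t)}dt$ for $p$ in its complexification.

**Lemma 5.** *If $M\ge3$, the common zeros of $\Phi$ and $\check\Phi$ have codimension at least two.*

*Proof.* We show that the even factor $S$ of $\Phi$ is constant. Call a complex polynomial $p$ *peaked* if $\operatorname{Re}p$ attains its maximum only at one vertex $t_*$ and has negative derivative along each edge leaving it. This is an open condition.

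Locally uniformly in peaked $p$, we have $\operatorname{Re}(p(t)-p(t_*))\le-c|t-t_*|$. Rescaling at $t_*$ and dominated convergence give
$$
s^ke^{-sp(t_*)}\Phi(sp)\to k!\prod_{j=1}^k\big(-\partial_jp(t_*)\big)^{-1}\ne0\qquad(s\to+\infty) \tag{8}
$$
locally uniformly, where the $\partial_j$ are the edge derivatives.

Let $p_0$ be the affine function with vertex values $1,e^{2\pi i/3},e^{4\pi i/3},0,\dots,0$. For each $|\lambda|=1$, one of $\pm\lambda p_0$ is peaked. Indeed, three real numbers that sum to zero and are not all zero have a unique positive maximum or a unique negative minimum.

By (8), evenness of $S$ and compactness of the circle, $S(\lambda p)\ne0$ for all $p$ near $p_0$ and all large $|\lambda|$. By Lemma 1 and (P), $S$ is a polynomial.

Its top homogeneous part is $S_{\rm top}(p)=\lim_{s\to\infty} s^{-\deg S}S(sp)$. By (8) and Hurwitz's theorem, $S_{\rm top}$ does not vanish at any peaked $p$. By homogeneity, it does not vanish at any nonzero complex multiple of one.

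Restrict $S_{\rm top}$ to affine functions, with vertex values $(z_1,\dots,z_M)\in\mathbb C^M$. It is nonzero whenever some extreme point of $\operatorname{conv}\{z_1,\dots,z_M\}$ occurs for only one index. Otherwise, either all values are equal or two disjoint pairs of values coincide. Since $M\ge3$, these conditions define a set of codimension at least two. A homogeneous polynomial of positive degree cannot have such a small zero set. Hence $\deg S=0$. ∎

We use one more fact. Let $\mathbf m$ be a polynomial map between Euclidean spaces whose differential has maximal rank $d$. Let $\mathcal H^d$ denote Hausdorff measure.

**(N)** A subset of the image of $\mathbf m$ is $\mathcal H^d$-null if and only if its preimage is Lebesgue-null.

Indeed, the locus of rank below $d$ is Lebesgue-null, and its image is semialgebraic of dimension below $d$. Elsewhere $\mathbf m$ is locally a submersion onto a $d$-manifold, and Fubini's theorem applies.

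**Lemma 6.** *Let $M\ge3$. For almost every $b_0\in\mathcal B_D$, every $b\in\mathcal B_D$ whose law has the same phase as $\mu_{b_0}$ satisfies $\mu_b=\mu_{b_0}$.*

*Proof.* First let $L=1$. Let $\mathcal E$ be the set of $p\in\mathcal P$ for which $F_p(\lambda)=\Phi(\lambda p)$ and $F_p(-\lambda)$ have a common zero. By Lemma 5, the cone over $\{\Phi=\check\Phi=0\}$ lies in a countable union of complex submanifolds of positive codimension. Each meets $\mathcal P$ in a null set. So $\mathcal E$ is null.

If $p,p'\notin\mathcal E$ have the same phase, (4) shows that $F_p$ and $F_{p'}$ have the same zeros. By Hadamard's theorem, their quotient is $e^{c\lambda}$. It is also even, so the two laws agree.

It remains to exclude competitors in $\mathcal E$. The cumulants $\kappa_j(p)$ are polynomials in $p$. Apply Hilbert's basis theorem to the differences $\kappa_j(p)-\kappa_j(p')$, once for all $j$ and once for odd $j$. We obtain a finite vector $\mathbf m(p)$ of cumulants that determines the law and whose odd coordinates $\pi(\mathbf m(p))$ determine the phase.

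Let $d$ be the maximal rank of $\mathbf m$, and let $\mathcal X$ be its image. Membership in $\mathcal E$ depends only on the law. By (N), $\mathcal Y=\mathbf m(\mathcal E)$ is $\mathcal H^d$-null. We have shown that $\pi$ is injective on $\mathcal X\setminus\mathcal Y$.

Up to a set of lower dimension, $\mathcal X$ is a finite union of $d$-manifolds on which $\pi$ has constant rank. That rank must be $d$, since otherwise Fubini's theorem would contradict injectivity off $\mathcal Y$. So $\pi$ is locally bi-Lipschitz on these manifolds, and $\mathcal X\cap\pi^{-1}(\pi(\mathcal Y))$ is $\mathcal H^d$-null. By (N), almost every $p$ shares its phase with no element of $\mathcal E$. This proves the case $L=1$.

For general $L$, Fubini's theorem shows that, for almost every $b_0$, the scalar result applies to $u\cdot b_0$ for almost every $u\in\mathbb R^L$. Projections preserve equality of phase. So $\varphi_b=\varphi_{b_0}$ almost everywhere, and hence everywhere. ∎

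### A.3 Theorems

**Proof of Proposition 1.** Let $Y=b_0(T)$ and $W=Y+\varepsilon$. This coupling has $\mathbb E\,W\cdot Y=\mathbb E|Y|^2$.

Choose $e\ne0$ with $\pm e$ in the support of $\varepsilon$. The front is curved, so $e$ fails to be normal at some interior point. Near that point there are $y,y'$ on the front with
$$
(y-y')\cdot\big((y+e)-(y'-e)\big)=|y-y'|^2+2e\cdot(y-y')<0 .
$$
The coupling does not have monotone support, so it is not optimal. An optimal coupling therefore has $\mathbb E\,W\cdot Y>\mathbb E|Y|^2$. Under it, $\mathbb E|W-sY|^2$ has negative derivative at $s=1$. ∎

**Proof of Proposition 2.** Suppose that $\mu*\alpha=\nu*\beta$. Near $0$, the characteristic functions of $\alpha$ and $\beta$ are real and nonzero. So $\varphi_\mu\overline{\varphi_\nu}$ is real there, which gives (4). Conversely, let $\check\mu$ be the reflection of $\mu$, and take $\alpha=\nu*\check\mu$ and $\beta=\mu*\check\mu$. ∎

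**Proof of Theorem 1.** Factor $F_\mu=SG$ as in Lemma 1. We first show that $S(\lambda u)$ has exponential type zero for *every* real $u$.

Put $m_u(R)=\log\max_{|\lambda|=R}|S(\lambda u)|\ge0$. Each pair $\pm\lambda_j$ of zeros has a member in the closed right half-plane. Hence
$$
\frac{m_u(R)}R\le\frac1R\sum_j\log\Big(1+\frac{R^2}{|\lambda_j|^2}\Big)\le\int_0^\infty\frac{Z_u(Rs)}{Rs}\,\frac{2\,ds}{1+s^2}.
$$
Lemma 2 and dominated convergence give $\int_Em_u(R)\,du=o(R)$.

Fix $A>0$. For all large integers $j$, we have $m_u(Aj)\le j$ on a subset of $E$ of at least half its measure. Let $S_j$ be the homogeneous part of $S$ of degree $j$. Cauchy's inequality gives $|S_j(u)|\le(e/(Aj))^j$ on that subset, and hence on the cone over it in the unit ball.

Apply (T4) to the real and imaginary parts of $S_j$. We obtain $|S_j(u)|\le(C/(Aj))^j$ for all real unit $u$ and all large $j$, with $C$ independent of $A$. Since $A$ is arbitrary, $S(\lambda u)$ has type zero. By Jensen's formula, it has $o(R)$ zeros in $|\lambda|\le R$.

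Let $h_\mu,h_\nu$ be the support functions of the two convex hulls. By (4) and Lemma 1, $G$ divides $F_\nu$. Counting zeros on the line $\mathbb Cu$ with (T2) gives
$$
h_\nu(u)+h_\nu(-u)\ge h_\mu(u)+h_\mu(-u).
$$
Symmetry of $Y-Y'$ gives $h_\nu(u)-h_\mu(u)=h_\nu(-u)-h_\mu(-u)$. Together these imply $h_\nu\ge h_\mu$, which is the inclusion.

If both measures are cap measures, their hulls coincide. By (1), a compact subset of a cap is exactly the set of extreme points of its hull. So the supports coincide. ∎

**Proof of Theorem 2.** First let $L=M$. Both laws are cap measures, so $b(\Delta)=c(\Delta)$ by Theorem 1. Both have continuous positive densities on this set. Hence $F_c=\int g\,e^{z\cdot b}dt$ with $g$ continuous. Since $F_c/F_b$ is even, Lemma 4(a) with $v=0$ shows that $g$ is constant. Thus $g=1$.

Now let $L>M$. Write $b^1,c^1$ for the first $M$ coordinates and split $z=(z^1,z^2)$ accordingly. By the first case, $(c^1)^{-1}\circ b^1$ is a homeomorphism of $\Delta$ that preserves $dt$. Composing $c$ with it, we may assume that $c^1=b^1$.

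For $j>M$, differentiate the even function $F_c/F_b$ in $z_j$ at $z^2=0$. The result is
$$
\frac1{F_{b^1}(z^1)}\int(c_j-b_j)\,e^{z^1\cdot b^1}dt,
$$
which must be odd in $z^1$. Lemma 4(b) gives $c_j=b_j$. ∎

**Proof of Theorem 3, case (C).** We first extend the rigidity lemma to $L\ge M$.

*Claim.* Let $b$ be a convex simplex, let $v:\Delta\to\mathbb R^L$ be smooth, and put $H_v=\int z\cdot v\,e^{z\cdot b}dt$. If $H_v/F_b$ is even, then $v=db(w)$ for a smooth divergence-free field $w$ tangent to all faces.

Setting $z^2=0$ and applying Lemma 4(a) gives $v^1=db^1(w)$, where $w$ is tangent to all faces and has constant divergence. The constant is zero by the divergence theorem. Therefore $H_{db(w)}=0$. The field $\tilde v=v-db(w)$ satisfies $H_{\tilde v}=H_v$ and $\tilde v^1=0$. Differentiating at $z^2=0$ as in the previous proof, Lemma 4(b) gives $\tilde v=0$. This proves the claim.

Suppose that the inequality of the theorem fails. Then there are $b^{(i)}\to b_*\in\Theta$ with $\ell(b^{(i)})>i\,\Gamma_r(b^{(i)})$. It follows that $\Gamma_r(b_*)=0$. By Theorem 2, $\mu_{b_*}=\mu_{b_0}$, and so $\ell(b_*)=0$.

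On $\mathcal B_D$, the function $\ell$ is continuous and semialgebraic, and $\Gamma_r^2$ is real-analytic. Thus
$$
\{(b,\eta,s):\ \eta=\ell(b)>0,\ s>0,\ \Gamma_r(b)^2<s^2\eta^2\}
$$
is semianalytic and has $(b_*,0,0)$ in its closure. By (T5), there are an analytic arc $c_\tau$ in $\mathcal B_D$ starting at $b_*$ and an integer $m\ge1$ such that
$$
\ell(c_\tau)\asymp\tau^m,\qquad\Gamma_r(c_\tau)=o(\tau^m)\qquad(\tau\downarrow0). \tag{9}
$$

We show by induction on $j=1,\dots,m+1$ that there is a smooth family of measure-preserving diffeomorphisms $\Psi_\tau$ of $\Delta$ with
$$
c_\tau\circ\Psi_\tau=b_*+O(\tau^j)
$$
uniformly on $\Delta$. For $j=1$, take the identity. Suppose that the statement holds for some $j\le m$. Write $c_\tau\circ\Psi_\tau=b_*+\tau^jv+O(\tau^{j+1})$, with $v$ smooth. Since $\Psi_\tau$ preserves $dt$,
$$
F_{c_\tau}=F_{b_*}+\tau^jH_v+O(\tau^{j+1})
$$
locally uniformly, where $H_v$ is formed at $b_*$.

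By (9), $H_v\check F_{b_*}-\check H_vF_{b_*}$ vanishes at $i\xi$ for $|\xi|\le r$, and hence everywhere. The claim gives $v=db_*(w)$. The flow of $w$ preserves $\Delta$ and $dt$. Composing $\Psi_\tau$ on the right with this flow at time $-\tau^j$ cancels the term $\tau^jv$. This completes the induction.

At $j=m+1$ we obtain $\ell(c_\tau)=O(\tau^{m+1})$, contradicting (9). ∎

**Proof of Theorem 3, case (G).** By Hilbert's basis theorem, a finite vector $O(b)$ of odd-order cumulants determines the phase on $\mathcal B_D$. The map $O$ is polynomial. Put $\mathcal Z=O^{-1}(O(b_0))$.

By (N), for almost every $b_0$, the differential $dO$ has maximal rank at every point of $\mathcal Z$. Then $\mathcal Z$ is a closed submanifold with tangent spaces $\ker dO$. By Lemma 6, we may also assume that every element of $\mathcal Z$ has law $\mu_{b_0}$, and hence image $b_0(\Delta)$. Thus $\ell(b)\le C\operatorname{dist}(b,\mathcal Z)$.

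The smooth map $\Lambda(b)=\operatorname{Im}(\varphi_{b_0}\overline{\varphi_b})\in L^2(|\xi|\le r)$ vanishes exactly on $\mathcal Z$. Suppose that $d\Lambda(v)=0$ at a point of $\mathcal Z$. Then the derivative of $\log F_b$ in the direction $v$ is even near $0$, so $dO(v)=0$. Hence $d\Lambda$ is injective on the normal spaces of $\mathcal Z$.

Taylor's formula at the nearest point of $\mathcal Z$ gives $\Gamma_r(b)\ge c\operatorname{dist}(b,\mathcal Z)$ near each point of $\mathcal Z$. Off $\mathcal Z$, the function $\Gamma_r$ is continuous and positive. Compactness extends the inequality to $\Theta$. ∎

**Proof of Theorem 4.** Define
$$
\Gamma(b)=\big\|\varphi_\varepsilon\operatorname{Im}(\varphi_{b_0}\overline{\varphi_b})\big\|_\gamma,\qquad e_n=\|\hat\varphi_n-\varphi_{b_0}\varphi_\varepsilon\|_\gamma .
$$
By the choice of $r$ and Theorem 3, $\ell\le C_1\Gamma$ on $\Theta$, where $C_1$ depends only on $b_0,\Theta,r$.

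We have $\mathbb Ee_n^2\le1/n$. Changing one observation changes $e_n$ by at most $2/n$. McDiarmid's inequality gives
$$
\mathbb P(e_n\ge n^{-1/2}+s)\le e^{-ns^2/2}. \tag{10}
$$

(a) Since $\varphi_\varepsilon$ is real and $|\varphi_b|\le1$, the criterion in (3) differs from $\Gamma(b)$ by at most $e_n$ for every $b$. Also $\Gamma(b_0)=0$. Hence $\ell(\hat b)\le2C_1e_n$, and (10) proves the bound.

(b) Given the data and $b$, the function $\frac1n\sum_i\sin(\xi\cdot(x_i-y_i))$ has mean $\operatorname{Im}(\hat\varphi_n\overline{\varphi_b})$. Let $e_n'$ be the norm of its deviation from that mean. Conditionally, $\mathbb Ee_n'\le n^{-1/2}$ and $e_n'$ satisfies (10). Moreover,
$$
|d_{\mathrm R}(x_{1:n},y_{1:n})-\Gamma(b)|\le e_n+e_n'.
$$
Work on the event $e_n\le\delta/4$. By (10) and $n^{-1/2}\le\delta/8$, it has probability at least $1-e^{-n\delta^2/128}$.

We have $\Gamma(b)\le\|\varphi_b-\varphi_{b_0}\|_\gamma\le\|b-b_0\|_\infty$. So a draw with $\|b-b_0\|_\infty\le\delta/4$ is accepted whenever $e_n'\le\delta/2$. By Markov's inequality, this has probability at least $3/4$. Hence $p_{\rm accept}\ge c\,\delta^q$.

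If $\ell(b)>3C_1\delta$, then $\Gamma(b)>3\delta$. Acceptance then requires $e_n'\ge7\delta/4\ge n^{-1/2}+3\delta/2$, which has probability at most $e^{-n\delta^2}$. Integrating over the prior and dividing by $p_{\rm accept}$ proves the posterior bound. Both parts hold with $C=3C_1$. ∎
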